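# Universal Algorithms: Every Regulariser, Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedge and Subgradient are known to combine $O(\sqrt N)$ antagonistic regret with $O(1)$ i.i.d pseudo-regret on polytopes. We explain this by computing the pseudo-regret of Follow-the-Regularised-Leader (FTRL) for every continuous strongly convex regulariser, every compact convex domain and every bounded i.i.d cost sequence. Up to a lower-order error, it equals the expected Dirichlet energy of a function of one variable. A regulariser built from the facets of a polytope is universal exactly when its energy is finite. When the energy is infinite, no learning rate can make it universal, however adaptive. On an arbitrary convex domain, every Lipschitz regulariser is optimal: at almost every mean, no algorithm improves on its pseudo-regret by more than a constant factor. It follows that every domain and symmetric set of cost vectors has a single regulariser that is optimal in both settings.

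**Keywords:** online linear optimisation, pseudo-regret, follow the regularised leader, Dirichlet energy, superefficiency

## 1. Introduction

An online algorithm is called universal if it has the optimal $O(\sqrt N)$ regret against antagonistic costs and does much better when the costs happen to be i.i.d. Mourtada and Gaïffas (2019) proved that Hedge has bounded pseudo-regret on the simplex. Anderson and Leith (2020) proved the same for Subgradient on polytopes. Both algorithms are instances of FTRL, but the two proofs have little in common. Anderson and Leith asked whether other regularisers are universal, and whether one condition can describe both polytopes and curved domains.

We answer both questions with one formula. Let $\psi$ be the regulariser and $\gamma$ a centred Gaussian vector with the covariance of the costs. Let $F_\gamma(r)$ be the amount by which the minimum of $\gamma\cdot x+\psi(x)$ falls when $x$ ranges over the $r$-optimal actions instead of the optimal ones. We prove that the pseudo-regret after $N$ turns is
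$$(1+o(1))\;\mathbb E\int_0^\infty \min\{F_\gamma'(r)^2,N\}\,dr+O(1).$$
No gap, curvature or uniqueness assumption is needed.

The formula shows that the energy can be infinite for two reasons.

1. **The regulariser is too steep at the boundary.** This is a defect of the algorithm. On polytopes we find the exact threshold for regularisers built from the facets, and show that changing the learning rate cannot move it.
2. **The domain is too flat near the optimal action.** This is a difficulty of the problem. Outside a null set of means, every algorithm pays for it.

The second point suggests what universality should mean beyond polytopes. Bounded pseudo-regret is often impossible there, so the right aim is the smallest order that any algorithm can achieve. We prove that Subgradient meets this aim on every convex domain, at almost every mean.

### 1.1 Related Work

The closest work is Anderson and Leith (2020), which extends their result for the simplex (Anderson and Leith, 2019). Their Section 5.2 asks whether the Barrier algorithm, a weighted entropy of the facets, is universal. Their Sections 5.3 and 5.4 ask for a bound covering polytopes and smooth domains together, and for the meaning of an integral condition they found in the plane. We answer these questions. We also find that their $O(1)$ bound for the ball is incorrect; see Section 2.1.

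For curved domains, Huang et al. (2016) prove an $O(\log N)$ bound for Follow-the-Leader and a lower bound for ellipses. Anderson and Leith (2021) prove $O(\log N)$ for Subgradient on strongly convex domains. Tsuchiya and Ito (2024) need only a local curvature condition, using algorithms such as MetaGrad. Mayo (2026) computes the coefficient of $\log N$ for particular algorithms on $\ell_p$ balls, at means where the support function is smooth. Each of these results assumes some regularity of the domain.

In the bandit setting, Zimmert and Seldin (2021) and Jin et al. (2023) study which regularisers adapt to i.i.d costs. The $1/2$-Tsallis entropy is the standard choice there. With full information it is exactly the point where universality fails.

Srebro et al. (2011) and Gatmiry et al. (2024) show that some regulariser is minimax optimal against antagonistic costs in every symmetric problem. Theorem 17 adds the i.i.d setting to their result.

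Lower bounds that hold outside a null set of parameters go back to Le Cam (1953) and Rissanen (1984), who work with smooth models and regular losses. Our loss is determined by an arbitrary convex body and can behave differently at every scale. The proof uses two classical devices, shifted dyadic grids and the conditional Borel–Cantelli lemma.

### 1.2 Results and Contribution

Theorem 2 in Section 2 is the energy formula. Its error constant does not depend on $N$, the gap or the shape of the domain. To our knowledge it is the first determination of the pseudo-regret for general regularisers and domains.

Theorem 8 in Section 3 says that a regulariser $\sum_j f_j(\phi_j(x))$, where the $\phi_j$ define the facets of a polytope, is universal if and only if every $\int_0^1 f_j'(t)^2dt$ is finite. The condition is still necessary when the learning rate can depend on the data. Theorem 9 is a dimension-free $O(1/\Delta)$ bound that covers Hedge, Subgradient and Barrier together.

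Theorem 13 in Section 4 compares FTRL with all algorithms. On every convex domain, a Lipschitz regulariser is optimal up to a constant factor at almost every mean. Theorem 17 gives such a regulariser that is also minimax optimal against antagonistic costs. Section 5 lists what remains open.

### Terminology and Notation

The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D$. A *regulariser* is a continuous function $\psi:\mathcal X\to\mathbb R$ that is $\sigma$-strongly convex for some $\sigma>0$. Write $H=\max\psi-\min\psi$ and
$$x(\theta)=\arg\min\{\theta\cdot x+\psi(x):x\in\mathcal X\},\qquad \Delta_b(x)=b\cdot x-\min_{x'\in\mathcal X}b\cdot x'.$$

For arbitrary cost vectors $b_1,b_2,\dots$ the regret is $\max_{x\in\mathcal X}\sum_{n\le N}b_n\cdot(x_n-x)$.

We reserve $a_1,a_2,\dots$ for i.i.d cost vectors. They have mean $a$ and covariance $\Sigma$, and satisfy $\|a_n-a\|\le R$. We write $\varepsilon_n=n^{-1/2}\sum_{i\le n}(a_i-a)$ and $\gamma\sim N(0,\Sigma)$. The pseudo-regret is $\mathcal R_N=\mathbb E\sum_{n\le N}\Delta_a(x_n)$.

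Derivatives of convex or concave functions of one variable are taken from the right.

**Algorithm 1: Anytime FTRL**

**Data:** Domain $\mathcal X$ and regulariser $\psi$.

1. Play $x_1=x(0)$.
2. For $n=1,2,\dots$ receive $b_n$ and play $x_{n+1}=x\big((b_1+\dots+b_n)/\sqrt n\big)$.

The choice $\psi(x)=\|x-y_1\|^2/2\eta$ gives the lazy Subgradient algorithm, and negative entropy gives Hedge. In the i.i.d setting we have $x_{n+1}=x(\sqrt n\,a+\varepsilon_n)$.

The antagonistic bound is standard; see Orabona (2019).

**Theorem 1** *Suppose $\psi$ is $\sigma$-strongly convex for some norm and the cost vectors have dual norm at most $L$. Then Algorithm 1 has regret at most $(H+2L^2/\sigma)\sqrt N$.*

## 2. The Energy Formula

Let $\mathcal X_r=\{x\in\mathcal X:\Delta_a(x)\le r\}$ be the cap of $r$-optimal actions. For $y\in\mathbb R^d$ and $r\ge0$ define
$$F_y(r)=\min_{x\in\mathcal X_0}\big(y\cdot x+\psi(x)\big)-\min_{x\in\mathcal X_r}\big(y\cdot x+\psi(x)\big).$$
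This function is continuous, concave and nondecreasing, with $F_y(0)=0$. Define the *energy*
$$\mathcal E_N=\mathbb E\int_0^\infty\min\{F_\gamma'(r)^2,N\}\,dr .$$

**Theorem 2** *Let $A=200\,dR^2/\sigma$. For every domain, regulariser, i.i.d cost sequence and $N$, Algorithm 1 satisfies*
$$|\mathcal R_N-\mathcal E_N|\le 5\sqrt{A\,\mathcal E_N}+4A+\|a\|D .$$
*In particular $\mathcal R_N$ is bounded if and only if $\mathcal E_\infty<\infty$. Otherwise $\mathcal R_N/\mathcal E_N\to1$.*

We prove the theorem through three lemmas. Put $g(s,y)=\Delta_a(x(sa+y))$, so that turn $n+1$ contributes $\mathbb E\,g(\sqrt n,\varepsilon_n)$. The first lemma identifies the energy with the pseudo-regret of a process whose noise is frozen.

**Lemma 3** *For every $y$ and $N$ we have $\int_0^Ng(\sqrt t,y)\,dt=\int_0^\infty\min\{F_y'(r)^2,N\}\,dr$.*

**Proof** Fix $s>0$ and put $\bar x=x(sa+y)$. For any $r\ge0$ and $x\in\mathcal X_r$,
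$$sr+y\cdot x+\psi(x)\ \ge\ s\Delta_a(x)+y\cdot x+\psi(x)\ \ge\ s\,g(s,y)+y\cdot\bar x+\psi(\bar x).$$
Since $\bar x\in\mathcal X_{g(s,y)}$, the convex function $r\mapsto sr-F_y(r)$ is minimised at $r=g(s,y)$. So $F_y'\ge s$ to the left of this point and $F_y'\le s$ to the right.

Hence, for almost every $s$, the number $g(s,y)$ is the length of $\{r:F_y'(r)>s\}$. Put $s=\sqrt t$ and integrate over $0<t<N$. ∎

The function $g$ can be very sensitive to the noise $y$. The next lemma shows that a small change in $s$ absorbs a change in $y$, leaving an error of second order.

**Lemma 4** *For $s>s'\ge0$ and all $y,y'$ we have*
$$g(s,y)\le g(s',y')+\frac{\|y-y'\|^2}{4\sigma(s-s')}.$$
*In particular $g$ is nonincreasing in $s$.*

**Proof** Put $\theta=sa+y$ and $\theta'=s'a+y'$, and let $x=x(\theta)$ and $x'=x(\theta')$. Strong convexity gives
$$\theta\cdot x'+\psi(x')\ge\theta\cdot x+\psi(x)+\tfrac\sigma2\|x-x'\|^2.$$
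Add the same inequality with the roles reversed to get $(\theta-\theta')\cdot(x-x')\le-\sigma\|x-x'\|^2$. Since $a\cdot(x-x')=g(s,y)-g(s',y')$, it follows that
$$(s-s')\big(g(s,y)-g(s',y')\big)\le\|y-y'\|\,\|x-x'\|-\sigma\|x-x'\|^2\le\frac{\|y-y'\|^2}{4\sigma}.\qquad∎$$

The third lemma is the central limit theorem of Zhai (2018).

**Lemma 5** *For each $n$ there is a coupling of $\varepsilon_n$ and $\gamma$ with $\mathbb E\|\varepsilon_n-\gamma\|^2\le25\,dR^2(1+\log n)^2/n$.*

**Proof of Theorem 2** Write $G(s)=\mathbb E\,g(s,\gamma)$. This function is nonincreasing and at most $\|a\|D$. Lemma 3 says $\mathcal E_N=\int_0^NG(\sqrt t)\,dt$.

Let $0<\delta\le1/2$. Apply Lemma 4 in both directions, using the coupling of Lemma 5, to get
$$G\big((1+\delta)\sqrt n\big)-\frac{e_n}\delta\ \le\ \mathbb E\,g(\sqrt n,\varepsilon_n)\ \le\ G\big((1-\delta)\sqrt n\big)+\frac{e_n}\delta,$$
where $e_n=25dR^2(1+\log n)^2/(4\sigma n^{3/2})$. Since $\sum_n(1+\log n)^2n^{-3/2}<30$, we have $\sum_ne_n\le A$.

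Comparing sums with integrals and changing variables gives
$$\sum_{n=1}^{N-1}G\big((1-\delta)\sqrt n\big)\le\frac{\mathcal E_N}{(1-\delta)^2},\qquad \sum_{n=1}^{N-1}G\big((1+\delta)\sqrt n\big)\ge\frac{\mathcal E_N}{(1+\delta)^2}-\|a\|D.$$
The first turn contributes between $0$ and $\|a\|D$. Therefore
$$|\mathcal R_N-\mathcal E_N|\le6\delta\mathcal E_N+A/\delta+\|a\|D.$$
Minimising over $0<\delta\le1/2$ gives the theorem. ∎

For a continuous concave nondecreasing $F$ with $F(0)=0$ we have
$$\int_0^\infty F'(r)^2dr\le\int_0^\infty\frac{F(r)^2}{r^2}\,dr\le4\int_0^\infty F'(r)^2dr.\tag{1}$$
The first inequality follows from concavity and the second is Hardy's inequality. Since $F_y\le H+\|y\|D$, we get a test that needs no derivatives.

**Corollary 6** *The pseudo-regret is bounded if and only if $\int_0^1r^{-2}\,\mathbb E[F_\gamma(r)^2]\,dr<\infty$.*

### 2.1 Examples

**Two experts.** Let $\mathcal X=[0,1]$ and $a=\Delta>0$. For $r<\Delta$ we have $F_y'(r)=(-\psi'(r/\Delta)-y)_+/\Delta$, and $F_y$ is constant afterwards. If $\psi(x)=\psi(1-x)$ then by symmetry
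$$\mathcal E_\infty=\frac1{2\Delta}\Big(\Sigma+\int_0^1\psi'(x)^2dx\Big).$$
The learner pays for the variance of the costs and for the Dirichlet energy of the regulariser. This computation of $F_y'$ gives the first four rows of Table 1.

| Domain | $\eta\,\psi(x)$ | Pseudo-regret |
|---|---|---|
| $[0,1]$ | $\frac12(x-\frac12)^2$ | $\frac1{2\Delta}\big(\Sigma+\frac1{12\eta^2}\big)$ |
| $[0,1]$ | $x\log x+(1-x)\log(1-x)$ | $\frac1{2\Delta}\big(\Sigma+\frac{\pi^2}{3\eta^2}\big)$ |
| $[0,1]$ | $-\sqrt x-\sqrt{1-x}$ | $\frac{\log N}{4\eta^2\Delta}$ |
| $[0,1]$ | $-x^\alpha-(1-x)^\alpha$ for $0<\alpha<\frac12$ | $\Theta\big(N^{(1-2\alpha)/(2-2\alpha)}\big)$ |
| Unit ball | $\frac12\lVert x\rVert^2$ | $\frac{\mathbb E\lVert\gamma_\perp\rVert^2}{2\lVert a\rVert}\log N$ |

Table 1: Leading terms. The first two rows give $\mathcal R_\infty$ as $\Delta\to0$. The others give $\mathcal R_N$ as $N\to\infty$.

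**The ball.** Let $a\ne0$ and write $y_\perp$ for the component of $y$ orthogonal to $a$. For $\|\theta\|\ge1/\eta$ we have $x(\theta)=-\theta/\|\theta\|$. So $s^2g(s,y)\to\|y_\perp\|^2/2\|a\|$ as $s\to\infty$. We also have $s^2g(s,y)\le2(\|y\|+1/\eta)^2/\|a\|$ for all $s$. Dominated convergence and Theorem 2 give the last row of the table.

Thus the $O(1)$ bound in Theorem 2 of Anderson and Leith (2020) fails whenever the noise has a component orthogonal to $a$. Their Lemma 4 treats $\int_0^1e^{-cnx}dx$ as exponentially small, although it has order $1/n$. Their later $O(\log N)$ bound (Anderson and Leith, 2021) has the right order.

**General domains.** One condition covers polytopes and curved domains together.

**Corollary 7** *Suppose $\psi$ is Lipschitz, $\Sigma$ is nonsingular and the optimal action $x^*$ is unique. Let $w(r)=\max\{\|x-x^*\|:x\in\mathcal X_r\}$. The pseudo-regret is bounded if and only if $\int_0^1w(r)^2r^{-2}dr<\infty$.*

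**Proof** Let $\Lambda$ be the Lipschitz constant. Let $u$ be the unit vector from $x^*$ towards a farthest point of $\mathcal X_r$. Then
$$(-y\cdot u-\Lambda)\,w(r)\le F_y(r)\le(\|y\|+\Lambda)\,w(r).$$
The probability that $-\gamma\cdot u\ge\Lambda+1$ is bounded below uniformly in $u$. So $\mathbb E[F_\gamma(r)^2]$ lies between two positive multiples of $w(r)^2$, and Corollary 6 applies. ∎

Consider the planar domain $\{(x,y):f(x)\le y\le1\}$ with $a=(0,1)$. Here $f$ is even and convex with $f(0)=0$, and is positive and twice continuously differentiable away from $0$. Then $w(r)$ has the order of $f^{-1}(r)$. By (1), the condition says that $f^{-1}$ has finite energy, that is $\int_0dx/f'(x)<\infty$. Now
$$\Big(\frac f{f'^2}\Big)'=\frac1{f'}-\frac{2ff''}{f'^3}\qquad\text{and}\qquad 0\le \frac{f(x)}{f'(x)^2}\le\int_0^x\frac{dt}{f'(t)}.$$
So the condition is equivalent to $\int_0ff''/f'^3<\infty$. This is condition (16) of Anderson and Leith (2020). Their sufficient condition is therefore also necessary, and it means that the width of the caps has finite Dirichlet energy.

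## 3. Polytopes

In this section $\mathcal X=\{x:\phi_1(x)\ge0,\dots,\phi_m(x)\ge0\}$ is a polytope with an interior point $z$. Each affine function $\phi_j$ defines a facet. We assume some vertex is suboptimal, and write $\Delta$ for the least positive value of $\Delta_a$ on the vertices.

Call an algorithm *universal* if, for costs in the unit ball, it has worst-case regret $O(\sqrt N)$ and bounded pseudo-regret for every i.i.d sequence.

**Theorem 8** *Let $d\ge2$. Let $\psi(x)=\sum_jf_j(\phi_j(x))$ be a regulariser, where each $f_j:[0,\infty)\to\mathbb R$ is continuous and convex. The following are equivalent.*

1. *$\int_0^1f_j'(t)^2dt<\infty$ for every $j$.*
2. *Algorithm 1 is universal.*
3. *There are positive functions $\tau_n=\tau_n(b_1,\dots,b_n)$ for which the algorithm $x_{n+1}=x\big((b_1+\dots+b_n)/\tau_n\big)$ is universal.*

The Barrier algorithm has $f_j(t)=\eta_jt\log t$, so it is universal for all positive weights. The Tsallis entropy $f_j(t)=-t^\alpha$, with $0<\alpha<1$, is universal exactly when $\alpha>1/2$.

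Sufficiency comes from a quantitative bound that holds for every regulariser. Define
$$\omega(r)=\sup\{\psi(y)-\psi((1-t)y+tu):y,u\in\mathcal X,\ 0\le t\le\min(r,1)\}.$$
By convexity $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing. Also define
$$I=\int_0^1\frac{\omega(r)^2}{r^2}\,dr,\qquad Z_n=\max_{x,x'\in\mathcal X}\varepsilon_n\cdot(x-x'),\qquad W=\sup_n\big(\mathbb EZ_n^3\big)^{1/3}.$$

**Theorem 9** *On a polytope, Algorithm 1 satisfies $\mathcal R_\infty\le\Delta_a(x_1)+(8I+16W^2)/\Delta$.*

**Proof** Write $x_{n+1}=(1-r)y+ru$, where $y$ is optimal and $u$ is a convex combination of suboptimal vertices. Put $t=\Delta_a(x_{n+1})/\Delta$, so that $r\le\min(t,1)$. Comparing $x_{n+1}$ with $y$ in the definition of $x(\theta)$ gives
$$\sqrt n\,\Delta t\le\omega(t)+Z_n\min(t,1).$$
Suppose $t>0$. One of the two terms on the right is at least half the left side.

If it is the first term, then $t$ is at most the length $t_n$ of the interval $\{r>0:2\omega(r)/(\Delta r)\ge\sqrt n\}$. Since $\omega(1)^2\le I$, these turns contribute at most
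$$\Delta\sum_nt_n\le\frac4\Delta\int_0^\infty\frac{\omega(r)^2}{r^2}\,dr\le\frac{8I}\Delta.$$

If it is the second term, then $Z_n\ge\sqrt n\Delta/2$ and $\Delta_a(x_{n+1})\le2Z_n/\sqrt n$. These turns contribute in expectation at most
$$\sum_n\frac2{\sqrt n}\min\Big\{W,\frac{4W^3}{n\Delta^2}\Big\}\le\int_0^\infty\frac2{\sqrt s}\min\Big\{W,\frac{4W^3}{s\Delta^2}\Big\}ds=\frac{16W^2}\Delta.\qquad∎$$

For Subgradient with $y_1\in\mathcal X$ and $\eta=D/2L$ we have $I\le4L^2D^2$ and $W=O(RD)$. For Hedge, with costs in $[0,1]^d$ and the usual tuning, both $I$ and $W^2$ are $O(\log d)$. So Theorem 9 recovers the orders $L^2D^2/\Delta$ and $\log(d)/\Delta$ of the earlier papers.

Necessity takes two lemmas. The first says a steep regulariser keeps the action away from the facet. Fix $j$ and let $\ell(s)$ be the length of $\{t\in(0,1):f_j'(t)<-s\}$.

**Lemma 10** *There is a constant $C$ such that $\phi_j(x(\theta))\ge\ell\big(C(1+\|\theta\|)\big)$ for all $\theta$.*

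**Proof** Put $x=x(\theta)$. Since $f_j'$ is nondecreasing, it is enough to show $f_j'(\phi_j(x))\ge-C(1+\|\theta\|)$. This is clear if $\phi_j(x)\ge\phi_j(z)/2$.

Otherwise consider the derivative of $\theta\cdot x+\psi(x)$ in the direction $z-x$, which is nonnegative. The linear term contributes at most $\|\theta\|D$. By convexity, each term $i\ne j$ contributes at most $f_i(\phi_i(z))-f_i(\phi_i(x))$, which is bounded. Term $j$ contributes $f_j'(\phi_j(x))\,(\phi_j(z)-\phi_j(x))$, and the second factor is at least $\phi_j(z)/2$. The claim follows. ∎

The second lemma says that a tie between two vertices forces any safe rule to take $\tau_n$ of order at least $\sqrt n$ on a positive fraction of turns.

Choose an edge of $\mathcal X$ in the facet $\{\phi_j=0\}$, and translate so that it is the segment $[-v,v]$. Choose $a$ and $b$ of norm at most $1/2$ such that $\mathcal X_0$ is this edge and $\beta=b\cdot v>0$. Take costs $a_n=a+\xi_nb$, where the $\xi_n$ are independent uniform signs.

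**Lemma 11** *Suppose an algorithm of the form in part 3 has regret at most $C_0\sqrt N$ for all $N$ and all costs in the unit ball. Then there are $c,\delta>0$ with the following property. For the costs above and all large $N$, the expected number of $n\in[\delta N,N)$ with $\tau_n>\delta^2\sqrt N$ is at least $cN$.*

**Proof** Put $B_n=\xi_1+\dots+\xi_n$ and $u_n=b\cdot x_{n+1}+\beta\,\mathrm{sgn}B_n$, where $\mathrm{sgn}\,0=0$. The $u_n$ are uniformly bounded. Let $V_N$ count the zeros among $B_0,\dots,B_{N-1}$, so that
$$|B_N|=V_N+\sum_{n<N}\xi_{n+1}\,\mathrm{sgn}B_n.$$
We have $a\cdot x\ge0$ on $\mathcal X$, with equality on the edge. So the regret bound against the better end of the edge gives
$$\beta V_N+\sum_{n<N}\xi_{n+1}u_n\le C_0\sqrt N.$$
The variable $V_N/\sqrt N$ converges in law to the absolute value of a standard normal (Feller, 1968, Chapter III). So for some $c_0>0$ and all large $N$, the martingale sum is at most $-\sqrt N$ with probability at least $c_0$. Hence
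$$\sum_{n<N}\mathbb Eu_n^2\ge c_0N.\tag{2}$$

Call $n<N$ *regular* if $n\ge\delta N$ and $\delta\sqrt N\le|B_n|\le\sqrt N/\delta$. By the bound $P(B_n=k)=O(n^{-1/2})$ and Chebyshev's inequality, the expected number of irregular $n$ is $O(\delta N+\sqrt N)$.

Suppose $n$ is regular and $\tau_n\le\delta^2\sqrt N$. Comparing $x_{n+1}$ with the vertex $-(\mathrm{sgn}B_n)v$ gives
$$n\,\Delta_a(x_{n+1})+B_nu_n\le\tau_nH.$$
This implies $u_n\,\mathrm{sgn}B_n\le\delta H$. It also implies $\Delta_a(x_{n+1})\to0$ uniformly as $N\to\infty$. So $x_{n+1}$ approaches the edge, on which $|b\cdot x|\le\beta$. Therefore $u_n\,\mathrm{sgn}B_n\ge-o(1)$, and so $|u_n|\le\delta H+o(1)$.

For small $\delta$ and large $N$, these turns and the irregular turns together contribute at most $c_0N/2$ to (2). The remaining turns are regular and have $\tau_n>\delta^2\sqrt N$. They contribute at least $c_0N/2$, and the result follows because $u_n$ is bounded. ∎

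**Proof of Theorem 8** Assume part 1, and let $M$ bound all the $\phi_j$ on $\mathcal X$. Since $f_j'$ is monotone, the integral of $|f_j'|$ over an interval of length $rM$ in $[0,M]$ is at most $\int_0^{rM}|f_j'|+rM|f_j'(M)|$. Hence
$$\omega(r)\le\sum_j\int_0^{rM}|f_j'(t)|\,dt+O(r).$$
Hardy's inequality gives $I<\infty$. Theorems 1 and 9 then give part 2. Part 2 implies part 3 with $\tau_n=\sqrt n$.

Now suppose part 1 fails for $j$, so that $\int_0^\infty s\,\ell(s)\,ds=\infty$. Consider any algorithm of the form in part 3 with $O(\sqrt N)$ regret, and use the costs of Lemma 11.

On each turn counted by that lemma, the argument of $x(\cdot)$ has norm at most $\sqrt N/\delta^2$. Since $\phi_j$ vanishes on the optimal vertices, $\Delta_a$ is at least a positive multiple of $\phi_j$ on $\mathcal X$. So by Lemma 10 there are $c',C'>0$ such that, for large $N$, the turns with $n\in[\delta N,N)$ contribute at least $c'N\ell(C'\sqrt N)$.

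Take $N=q^k$ for an integer $q\ge\max(2,1/\delta)$. The windows are disjoint. Since $\ell$ is nonincreasing and $\int s\,\ell(s)\,ds$ diverges, so does $\sum_kq^k\ell(C'q^{k/2})$. Thus part 3 fails. ∎

### 3.1 A Unique Optimal Vertex

When one vertex is optimal, any regulariser can be tested along a single segment.

**Proposition 12** *Let $\psi$ be any regulariser and suppose $\mathcal X_0=\{v\}$. Put $p(t)=\psi(v)-\psi(v+t(z-v))$. Algorithm 1 has bounded pseudo-regret if and only if $\int_0^1p(t)^2t^{-2}dt<\infty$.*

**Proof** For $t\le1$ we have $\mathcal X_{t\Delta}\subset v+t(\mathcal X-v)$. Hence $|F_y(r)-F_0(r)|\le\|y\|Dr/\Delta$, and we may replace $F_\gamma$ by $F_0$ in Corollary 6. By convexity and the definition of $F_0$,
$$-tH\le p(t)\le F_0(t\Delta_a(z)).$$

For the other direction, choose $\delta>0$ so that each $u\in\mathcal X$ has some $u'\in\mathcal X$ with $z=\delta u+(1-\delta)u'$. Convexity gives
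$$\psi(v+t(z-v))\le\delta\,\psi(v+t(u-v))+(1-\delta)(\psi(v)+tH).$$
Therefore $F_0(t\Delta)\le(p(t)+tH)/\delta$. So the two integrals converge together. ∎

## 4. Optimality on Every Domain

We return to an arbitrary compact convex $\mathcal X$. Let $\nu_a$ be the law on $\{-1,1\}^d$ with independent coordinates and mean $a$. For an algorithm $\mathcal A$, write $\mathcal R_N^{\mathcal A}(a)$ for its pseudo-regret under $\nu_a$. The algorithm can be randomised and designed for $\mathcal X$ and this family of laws. It need not have any antagonistic guarantee.

**Theorem 13** *Let $\psi$ be a $\Lambda$-Lipschitz regulariser and $\mathcal A$ any algorithm. For almost every $a\in(-\frac12,\frac12)^d$, and every i.i.d sequence with mean $a$ and $\|a_n-a\|\le R$, Algorithm 1 satisfies*
$$\mathcal R_N\le C\,\mathcal R_N^{\mathcal A}(a)+O(1)\qquad\text{and}\qquad\mathcal R_N=O(\log N).$$
*The constant $C$ depends only on $d$, $\Lambda$ and $R$. The constants implied by $O(\cdot)$ do not depend on $N$.*

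The null set cannot be removed, because an algorithm that always plays one action has zero pseudo-regret whenever that action is optimal. Other ranges of means follow by rescaling.

We compare both algorithms with the same geometric quantity. Put $r_k=2^{-k-5}$ and define
$$m(a,r)=\min_{x\in\mathcal X}\ \max_{\|b-a\|\le r}\Delta_b(x),\qquad T_K(a)=\sum_{k=2}^K4^k\,m(a,r_k).$$

**Lemma 14** *For $K\ge2$ and $N\le4^{K+2}$ we have $\mathcal R_N\le C_1T_K(a)+O(1)$, where $C_1$ depends only on $\Lambda$ and $R$.*

**Proof** Put $\theta=\sqrt na+\varepsilon_n$ and $x=x_{n+1}$. For all $x'\in\mathcal X$ we have $\theta\cdot(x'-x)+\Lambda\|x'-x\|\ge0$. By the minimax theorem there is one $\zeta$ with $\|\zeta\|\le\Lambda$ and $(\theta+\zeta)\cdot(x'-x)\ge0$ for all $x'$. So $\Delta_b(x)=0$ for $b=(\theta+\zeta)/\sqrt n$.

Put $\rho_n=2(\|\varepsilon_n\|+\Lambda)/\sqrt n$ and let $x_0$ attain $m(a,\rho_n)$. Then $b\cdot(x-x_0)\le0$. The point $2b-a$ is within $\rho_n$ of $a$, so $(2b-a)\cdot(x-x_0)\ge-m(a,\rho_n)$. Together these give $a\cdot(x-x_0)\le m(a,\rho_n)$, and hence $\Delta_a(x)\le2m(a,\rho_n)$. Since $m(a,r)$ is nondecreasing in $r$,
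$$\Delta_a(x_{n+1})\le\|a\|D\,\mathbf 1\{\rho_n>r_2\}+2\sum_{k=2}^{K-1}m(a,r_k)\mathbf 1\{\rho_n>r_{k+1}\}+2m(a,r_K).$$
Pinelis (1994) gives $P(\|\varepsilon_n\|\ge t)\le2e^{-t^2/2R^2}$. Therefore $\sum_nP(\rho_n>r)\le(16\Lambda^2+64R^2)/r^2$. Take expectations and sum over $n<N$. ∎

The lower bound uses $2^d$ dyadic grids. For $t\in\{0,\frac13\}^d$, the level-$k$ cubes of grid $t$ are
$$2^{-k}\big([0,1)^d+j+(-1)^kt\big),\qquad j\in\mathbb Z^d.$$
Each grid is nested. We only use cubes inside a level-2 cube that meets $(-\frac12,\frac12)^d$. All of these lie in $[-\frac34,\frac34]^d$.

For a level-$k$ cube $Q$, let $Q^\circ$ be the closed concentric cube with side $2^{-k}-2r_k$, and put
$$\mu(Q)=\min_{x\in\mathcal X}\max_{b\in Q^\circ}\Delta_b(x).$$

In each coordinate, the level-$k$ endpoints of the two grids are at least $2^{-k}/3$ apart. So the box $a+[-2r_k,2r_k]^d$ lies in a level-$k$ cube of some grid. Writing $Q_k^t(a)$ for the level-$k$ cube of grid $t$ containing $a$, we get
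$$m(a,r_k)\le\max_t\mu\big(Q_k^t(a)\big)\le m\big(a,\sqrt d\,2^{-k}\big).\tag{3}$$

The next lemma says that in every cube the algorithm does badly on an entire subcube.

**Lemma 15** *There is $c_d>0$ such that every level-$k$ cube $Q$ contains a level-$(k+6)$ cube $Q'$ of the same grid with*
$$\mathcal R^{\mathcal A}_{4^{k+1}}(b)-\mathcal R^{\mathcal A}_{4^k}(b)\ge c_d\,4^k\mu(Q)\qquad\text{for all }b\in Q'.$$

**Proof** Fix $x\in\mathcal X$ and let $p$ maximise the convex function $b\mapsto\Delta_b(x)$ over $Q^\circ$. A subgradient at $p$ shows that $\Delta_b(x)\ge\mu(Q)$ on a closed half-space with $p$ on its boundary. This half-space contains one orthant of $p+[-r_k,r_k]^d$. The orthant is a cube of side $r_k$, so it contains a level-$(k+6)$ subcube of $Q$. Thus we can measurably assign to each $x$ a subcube $Q(x)$ on which $\Delta_b(x)\ge\mu(Q)$.

Let $c$ be the centre of $Q$. Draw $n$ uniformly from the turns $4^k<n\le4^{k+1}$, and let $x_n$ be the action of $\mathcal A$. There are $64^d$ subcubes. So for one of them, $Q'$, the event $E=\{Q(x_n)=Q'\}$ has probability at least $64^{-d}$ under $\nu_c$.

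Let $b\in Q'$. The likelihood ratio of $\nu_c$ to $\nu_b$, on $4^{k+1}$ cost vectors, has second moment under $\nu_b$ equal to
$$\prod_{i=1}^d\Big(1+\frac{(c_i-b_i)^2}{1-b_i^2}\Big)^{4^{k+1}}\le e^{3d}.$$
By Cauchy–Schwarz, $E$ has probability at least $c_d=64^{-2d}e^{-3d}$ under $\nu_b$. On $E$ we have $\Delta_b(x_n)\ge\mu(Q)$, and there are more than $4^k$ turns. ∎

An algorithm can choose where these bad subcubes lie. But a typical mean falls into a fixed proportion of them.

**Lemma 16** *There is $c_d'>0$ such that, for almost every $a$, we have $T_K(a)=O(K)$ and $\mathcal R^{\mathcal A}_{4^{K+1}}(a)\ge c_d'T_K(a)-O(1)$.*

**Proof** By Alexandrov's theorem, the concave function $b\mapsto\min_{x\in\mathcal X}b\cdot x$ has a second-order expansion at almost every $a$. At such a point $m(a,r)=O(r^2)$. So $T_K(a)=O(K)$. By (3), the numbers $4^k\mu(Q_k^t(a))$ are also bounded in $k$.

Fix a grid $t$ and a positive integer $J$. Draw $a$ uniformly from a level-2 cube, and let $\mathcal F_k$ be generated by the level-$k$ cubes. Define
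$$\beta_k=\min\{4^k\mu(Q_k^t(a)),J\},\qquad Y_k=\beta_k\,\mathbf 1\{a\in Q_k^t(a)'\}.$$
Then $Y_k\in[0,J]$ is $\mathcal F_{k+6}$-measurable and $\mathbb E[Y_k\mid\mathcal F_k]=64^{-d}\beta_k$.

Restrict $k$ to one residue class modulo 6. Since $e^{-y}\le1-y/2$ on $[0,1]$, the partial products of
$$\exp\Big(\frac{64^{-d}\beta_k/2-Y_k}J\Big)$$
form a nonnegative supermartingale, so they are almost surely bounded. Adding the six classes gives, for almost every $a$,
$$\sum_{k=2}^KY_k\ge\frac{64^{-d}}2\sum_{k=2}^K\beta_k-O(1).$$
This holds simultaneously for all $J$ and $t$. For almost every $a$ we can take $J$ large enough that the truncation has no effect. Lemma 15 gives $\mathcal R^{\mathcal A}_{4^{K+1}}(a)\ge c_d\sum_{k=2}^KY_k$ for each grid. Average over the grids and use (3). ∎

**Proof of Theorem 13** For $N\ge64$, choose $K$ with $4^{K+1}\le N<4^{K+2}$. Pseudo-regret is nondecreasing in $N$, so Lemmas 14 and 16 give both bounds. ∎

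### 4.1 One Regulariser for Both Settings

Subgradient satisfies Theorem 13, but its antagonistic regret can have the wrong dependence on dimension. We now remove this defect.

**Theorem 17** *Let $\mathcal X$ have interior, and let $\mathcal B=-\mathcal B$ be a convex body of cost vectors. Suppose some algorithm has regret at most $\rho\sqrt N$ for all $N$ and all costs in $\mathcal B$. Then there is a regulariser for which Algorithm 1 has the following properties, where $C$ is an absolute constant.*

1. *The regret is at most $C\rho\sqrt N$ for all costs in $\mathcal B$.*
2. *The conclusion of Theorem 13 holds.*
3. *If $\mathcal X$ is a polytope, then $\mathcal R_\infty\le C\rho^2/\Delta$ for all i.i.d costs in $\mathcal B$.*

**Proof** Run the given algorithm on the costs $b_n$ and on the costs $-b_n$, and subtract the two actions. This has regret at most $2\rho\sqrt N$ on the symmetric body $\mathcal K=\mathcal X-\mathcal X$.

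Gatmiry et al. (2024) prove that such a regret bound, for symmetric action and cost sets, implies the existence of a function $f$ on $\mathcal K$ with two properties. It has oscillation $H_0=O(\rho^2)$, and it is 1-strongly convex for the norm $\max_{b\in\mathcal B}b\cdot x$.

Fix $z\in\mathcal X$ and put
$$\psi(x)=\frac1\rho\,f\Big(\frac{x-z}2\Big).$$
Then $H=O(\rho)$, and $\psi$ is $1/(4\rho)$-strongly convex for the same norm. Theorem 1 gives part 1.

A convex function with oscillation $H_0$ on $\mathcal K$ is $2H_0$-Lipschitz on $\mathcal K/2$, for the norm with unit ball $\mathcal K$. So $\psi$ is Lipschitz, which gives part 2. It also follows that $\omega(r)\le H_0r/\rho$, and so $I=O(\rho^2)$.

For part 3, the case $N=1$ of the hypothesis shows that each $b\in\mathcal B$ varies by at most $2\rho$ over $\mathcal X$. In particular $\Delta_a(x_1)\le2\rho\le4\rho^2/\Delta$. The costs $\pm(a_i-a)/2$ lie in $\mathcal B$, and every algorithm has expected cost zero against them. The hypothesis therefore gives $\mathbb EZ_n\le4\rho$. Changing one $a_i$ changes $Z_n$ by at most $4\rho/\sqrt n$, so McDiarmid's inequality gives $W=O(\rho)$. Now apply Theorem 9. ∎

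## 5. Open Problems

### 5.1 Dependence on Dimension

Theorem 9 and parts 1 and 3 of Theorem 17 are dimension-free. However, the error term in Theorem 2 contains a factor $d$, and our constant in Theorem 13 is exponential in $d$. We do not know the correct dependence in either case.

### 5.2 Steep Regularisers on Curved Domains

Theorem 2 gives the pseudo-regret of every regulariser, but Theorem 13 proves optimality only for Lipschitz ones. On polytopes the weaker condition $I<\infty$ is enough. We do not know whether it is enough on every convex domain.
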